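# A Sharp Speed Limit for Metropolis-Corrected Stochastic Gradient Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient Hamiltonian Monte Carlo (SGHMC) offsets gradient noise with friction and omits the Metropolis–Hastings correction. We determine how much speed is lost by restoring it. We consider any transition that leaves every target in a broad smooth class invariant, as Metropolis-corrected transitions do. It may use $k$ exact energy evaluations and $N$ gradients with independent $\mathcal N(0,V)$ noise.

For $V=\sigma^2I$ and any $\eta>0$, its mean squared jump is at most $(4+\eta)k(1+N/\sigma^2)$ on some target within $\eta$ of a unit-covariance Gaussian, whatever the dimension $d$. A new sampler attains the constant 4 as $d$ and then $k$ grow. For diagonal $V$, refreshing every coordinate of such targets takes order $\operatorname{tr}V(V+NI)^{-1}$ energy evaluations, up to an additive constant. If one energy costs as much as $\sigma^2\ge1$ gradients, correction therefore multiplies the cost of SGHMC on these targets by order $\sqrt d$.

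On targets of condition number 3, the jump bound survives polynomially many exact warm-up queries, up to logarithmic factors.

## 1. Introduction

A Metropolis–Hastings (MH) correction makes a sampler valid without any knowledge of how rough the target is. Its price is an evaluation of the potential energy, which in Bayesian inference takes a pass over the data. Stochastic gradients are much cheaper, so it is natural to take many stochastic gradient steps and correct them occasionally.

Chen, Fox and Guestrin (2014) examined this idea for Hamiltonian Monte Carlo. They observed that frequent corrections are expensive, while rare corrections are seldom accepted. Their SGHMC algorithm instead adds friction matched to the gradient noise and drops the MH step. Later work found valid corrections for variants with friction (Zhang et al., 2020a; Garriga-Alonso and Fortuin, 2021). However, the guarantee of Zhang et al. for their AMAGOLD sampler degrades with $d$ times the largest noise variance. The friction that SGHMC needs depends only on that largest variance. Could a better integrator, acceptance rule or schedule of corrections close this gap?

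In this paper, we show that none can, in the Gaussian noise model of Chen et al. We bound the jump of every sampler that shares the validity of an MH step, and we construct a sampler that attains the leading constant. We then find the optimal tradeoff between energies and noisy gradients on nearly Gaussian targets. Finally, we extend the jump bound to samplers with a warm-up phase, and to finite datasets when a transition reads only part of the data's gradients.

Earlier lower bounds address different questions.

- Betancourt (2015) analyzes particular subsampled integrators. Lee et al. (2021) treat two specific Metropolized algorithms with exact gradients, and Pozza and Zanella (2024) treat multiproposal schemes.
- Johndrow et al. (2020) study scaling with the size of the dataset. Zhang et al. (2020b) bound the batch size of an exact minibatch acceptance test.
- The oracle bounds of Chatterji et al. (2020) and F. Chen et al. (2026) cover approximate samplers too. Their hard instances have noise in a single direction, so they do not separate the trace of $V$ from its norm.

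We know of no earlier bound that establishes this separation for all corrected samplers.

## 2. Corrected Stochastic Gradient Samplers

Let $\mathcal U$ be the set of potentials $U:\mathbb R^d\to\mathbb R$ for which $U(\theta)-|\theta|^2/2$ is smooth, with bounded derivatives of each positive order. The bounds may depend on $U$. The target is $\pi_U\propto e^{-U}$.

Fix a positive definite matrix $V$, known to the sampler. An *energy query* at $z$ returns $U(z)$. A *gradient query* returns
$$\nabla U(z)+V^{1/2}\xi,\qquad \xi\sim\mathcal N(0,I),$$
with fresh noise each time.

A *sampler* is a measurable randomized procedure that receives $\theta$, makes adaptive queries at arbitrary points, and outputs $\theta'$. A *$(k,N)$-sampler* always produces its output after at most $k$ energy queries and $N$ gradient queries. Unless stated otherwise, $\theta\sim\pi_U$.

**Definition 2.1.** A sampler is *$\varepsilon$-exact* if, for every $U\in\mathcal U$, it halts almost surely and the law of $\theta'$ is within $\varepsilon$ of $\pi_U$ in total variation. It is *exact* if $\varepsilon=0$.

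Naive stochastic gradient HMC with an MH step is exact, as are AMAGOLD and random-walk Metropolis. Reversibility is not required. A corrected chain with persistent momentum is covered by drawing the momentum from its stationary law, running several steps, and discarding it. Methods whose validity rests on known derivative bounds, such as that of F. Chen et al. (2026), are not covered.

We measure speed on much easier targets. Let $\mathcal G_\eta\subset\mathcal U$ consist of the potentials
$$U(\theta)=\tfrac12|\theta|^2-\mu\cdot\theta+Z(\theta),$$
where $\mu\in\mathbb R^d$ and $|Z|$, $|\nabla Z|$ and $\|\nabla^2Z\|$ are at most $\eta$ everywhere. The letters $c$ and $C$ denote positive absolute constants, and $e_i$ is the $i$th basis vector.

For $V=\sigma^2I$, we call $T=k+N/\sigma^2$ the number of *passes*. This convention comes from regular, well-specified Bayesian models. In coordinates that whiten the posterior, $\sigma^2$ is then roughly the dataset size divided by the minibatch size (Ahn et al., 2012).

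## 3. The Cost of Correction

### 3.1 A Limit on the Jump Distance

**Theorem 3.1.** *For every exact $(k,N)$-sampler and every $\eta>0$, there is a $U\in\mathcal G_\eta$ with*
$$\mathbb E\big[(\theta'-\theta)^{\mathsf T}\,V(V+NI)^{-1}(\theta'-\theta)\big]\le(4+\eta)\,k.$$

Informally, adding a fine staircase in $\theta_i$ to the potential tilts the energies while leaving almost all gradients unchanged. An exact sampler must remain valid when energies and gradients disagree in this way. It can therefore move $\theta_i$ only to the extent that it could notice the disagreement, and each energy query checks just one direction. The proof is in the Supplementary Material.

**Corollary 3.1.** *For $V=\sigma^2I$, the target in Theorem 3.1 satisfies*
$$\mathbb E|\theta'-\theta|^2\le(4+\eta)\,k\,(1+N/\sigma^2)\le(1+\eta/4)(T+1)^2.$$
*If the sampler is reversible, its spectral gap on this target is at most $e^{2\eta}(2+\eta/2)\,k(1+N/\sigma^2)/d$.*

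*Proof.* The second inequality is $4ab\le(a+b)^2$. For the gap, use the coordinates as test functions. Each has variance at least $e^{-2\eta}$, and their Dirichlet forms sum to $\frac12\mathbb E|\theta'-\theta|^2$. ∎

For example, one pass of stochastic gradients followed by one MH test has $N=\sigma^2$ and $k=2$. Its worst-case mean squared jump is at most 16, in every dimension. If it is reversible, its gap is $O(1/d)$. Random-walk Metropolis already achieves this order without gradients (Andrieu et al., 2022).

#### Connection to SGHMC without Correction

Let $V=\sigma^2I$ with $\sigma\ge1$. With full momentum decay and no injected noise, SGHMC becomes
$$\theta\leftarrow\theta-h(\nabla U(\theta)+\sigma\xi).$$
For $h=2/(1+\sigma^2)$ we have $(1-h)^2+h^2\sigma^2=1$, so this update preserves every $\mathcal N(\mu,I)$. After $N$ steps, each coordinate has correlation $(1-h)^N\le e^{-N/\sigma^2}$ with its initial value. One pass therefore gives a mean squared jump of at least $d$.

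On $\mathcal G_\eta$, the law of the trajectory changes by only $O(\eta+\eta\sqrt N/\sigma)$ in total variation, by Pinsker's inequality. Thus, for small $\eta$, the targets that slow down every exact sampler are easy for SGHMC.

### 3.2 A Sampler that Attains the Limit

Corollary 3.1 leaves room for gradients to multiply the value of each energy query by $1+N/\sigma^2$. The following sampler achieves this by using the gradients to choose which coordinates to update. It combines overrelaxation (Adler, 1981) with state-dependent coordinate selection, as in Zanella and Roberts (2019).

> **Algorithm 1: Gradient-guided reflection**
>
> **Input:** $\theta$, budgets $k\ge4$ and $N\ge0$, and $\lambda\in[0,1)$.
>
> 1. Let $\hat\mu$ be minus the average of $N$ gradient queries at the origin, or $\hat\mu=0$ if $N=0$.
> 2. Split the coordinates into $k-3$ fixed groups of nearly equal size. Choose one index from each group, with probability proportional to $W_i(\theta)=\exp(\lambda(\theta_i-\hat\mu_i)^2/2)$. Let $S$ be the chosen set and $p(S\mid\theta)$ its probability.
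> 3. Let $z$ be $\theta$ with the coordinates in $S$ set to zero. For $i\in S$, compute $\tilde\mu_i=U(z)-U(z+e_i)+\frac12$.
> 4. Put $\theta_i^*=2(\tilde\mu_i-\lambda\hat\mu_i)/(1-\lambda)-\theta_i$ for $i\in S$, and $\theta^*_i=\theta_i$ otherwise.
> 5. Output $\theta^*$ with probability $\min\{1,\ e^{U(\theta)-U(\theta^*)}p(S\mid\theta^*)/p(S\mid\theta)\}$. Otherwise output $\theta$.

**Theorem 3.2.** *Algorithm 1 is an exact $(k,N)$-sampler. Fix $k\ge4$, $N\ge0$, $\sigma>0$ and $\delta>0$, and let $V=\sigma^2I$. For a suitable $\lambda$ and every sufficiently large $d$, there is an $\eta>0$ such that, on every $U\in\mathcal G_\eta$,*
$$\mathbb E|\theta'-\theta|^2\ge(4-\delta)(k-3)(1+N/\sigma^2).$$

*Proof.* Steps 3 and 5 use $k-2$ and 2 energies. Condition on $\hat\mu$, which is independent of $\theta$. Given $S$, the point $z$ is the same for $\theta$ and $\theta^*$, so $\theta\mapsto\theta^*$ is a volume-preserving involution. Step 5 is its MH test for the joint density $\pi_U(\theta)p(S\mid\theta)$. This proves exactness.

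Now take $Z=0$, so that $\tilde\mu_i=\mu_i$. If $N=0$, choose $\lambda=0$. Every proposal is then accepted, and each selected coordinate has mean squared jump 4.

If $N\ge1$, choose $0\le\lambda<N/(N+\sigma^2)$. Put $y=\mu-\hat\mu$ and $u=\theta-\hat\mu$. The pairs $(y_i,u_i)$ are independent, with $y_i\sim\mathcal N(0,\sigma^2/N)$ and $u_i\mid y_i\sim\mathcal N(y_i,1)$. The restriction on $\lambda$ gives $\mathbb EW_i<\infty$.

By the law of large numbers, as $d\to\infty$ each selected pair converges in law to this distribution reweighted by $W_i$. Under the limiting law,
$$u_i\mid y_i\sim\mathcal N\Big(\frac{y_i}{1-\lambda},\frac1{1-\lambda}\Big).$$
The proposed jump is $2(y_i/(1-\lambda)-u_i)$, which has second moment $4/(1-\lambda)$ under this law.

The reflection preserves $e^{-U}\prod_{i\in S}W_i$. Hence the acceptance ratio is the product over groups of $\sum_jW_j(\theta)/\sum_jW_j(\theta^*)$. In each group the sums tend to infinity and differ in one term, which is bounded in probability. The ratio therefore tends to 1 in probability, and Fatou's lemma gives
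$$\liminf_{d\to\infty}\mathbb E|\theta'-\theta|^2\ge\frac{4(k-3)}{1-\lambda}.$$
Take $\lambda$ close to $N/(N+\sigma^2)$.

Finally, fix $d$ and allow $Z\ne0$. The law of $\theta-\mu$ is within $O(\eta)$ of $\mathcal N(0,I)$ in total variation. The selection probabilities, proposed jump and acceptance probability are continuous functions of $\theta-\mu$, the noise, and finitely many values of $Z$ and $\nabla Z$. They do not otherwise involve $\mu$. Fatou's lemma along any sequence of targets with $\eta\to0$ completes the proof. ∎

### 3.3 Correction in Practice

In practice one wants every coordinate to forget its initial value. One may also accept random running times and small errors in invariance.

Let $V=\operatorname{diag}(v_1,\dots,v_d)$, which can be arranged by a rotation. We say that a sampler *refreshes* $U$ if each pair $(\theta_i,\theta_i')$ is within $1/50$ in total variation of two independent draws from the $i$th marginal of $\pi_U$. Define
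$$d_V(N)=\operatorname{tr}V(V+NI)^{-1}=\sum_{i=1}^d\frac{v_i}{v_i+N}.$$
This is the effective dimension familiar from ridge regression.

**Theorem 3.3.** *Let $V$ be diagonal.*

*(a) Let $\eta>0$. Suppose a $\frac1{50}$-exact sampler refreshes every $U\in\mathcal G_\eta$. Suppose that on each of these targets it makes at most $k$ energy queries and $N$ gradient queries in expectation. Then $k\ge c\,d_V(N)$.*

*(b) There is an absolute $\eta_0>0$ such that, for every integer $N\ge0$, some exact $(k,N)$-sampler with $k\le C(1+d_V(N))$ refreshes every $U\in\mathcal G_{\eta_0}$.*

This theorem and the two results below are proved in the Supplementary Material.

#### Computational Complexity

For $V=\sigma^2I$ with $\sigma\ge1$, part (a) reads $k(1+N/\sigma^2)\ge cd$. Part (b) matches it at $N=\lceil\sigma^2d\rceil$ and at $N=\lceil\sigma^2\sqrt d\rceil$. For large $d$ and a small fixed $\eta$, the cost of refreshing $\mathcal G_\eta$ is therefore as follows.

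| Sampler | Passes |
|---|---|
| SGHMC without correction | $O(1)$ |
| Best exact sampler | $\Theta(\sqrt d)$ |
| Best exact sampler with a sufficiently large constant number of energies | $\Theta(d)$ |

In particular, spreading one correction over a long trajectory is far from optimal.

#### Warm-up and Control Variates

On $\mathcal G_\eta$, a sampler could escape these bounds by locating $\mu$ in advance. This remedy fails on general well-conditioned targets.

A *warm-up* is a randomized procedure that adaptively queries both $U$ and $\nabla U$, without noise, at no more than $M$ points. It then selects a sampler, which may depend measurably on everything it saw. For instance, it may compute a mode, a preconditioner, a control variate or a surrogate potential. The starting point $\theta\sim\pi_U$ is drawn independently of the warm-up.

**Theorem 3.4.** *Let $V\succeq\sigma^2I$, $k\ge1$, $M\ge1$ and $L=\log(2dM)$. Suppose a warm-up with at most $M$ points always selects an exact $(k,N)$-sampler. Then there is a $U\in\mathcal U$ with $\frac12I\preceq\nabla^2U\preceq\frac32I$ such that*
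$$\mathbb E|\theta'-\theta|^2\le Ck\,\big(L^6+LN/\sigma^2\big).$$
*The expectation includes the randomness of the warm-up.*

When a control variate is used, $V$ represents the noise that remains.

#### Finite Datasets

The obstruction also appears without the Gaussian noise approximation. Let $U(\theta)=U_0(\theta)-\bar x\cdot\theta$, where $U_0\in\mathcal U$ and $\bar x$ is the mean of data $x_1,\dots,x_n\in\mathbb R^d$. A gradient query now names an index $j$ and returns $\nabla U_0(z)-x_j$.

**Proposition 3.1.** *Suppose a sampler in this model is exact for all $U_0\in\mathcal U$ and all data. Suppose it always makes a bounded number of queries, at most $k$ of them for energies, and names at most $qn$ distinct indices, where $q<1$. For every $\eta>0$, there is an instance with $U\in\mathcal G_\eta$ and*
$$\mathbb E|\theta'-\theta|^2\le\frac{(4+\eta)k}{1-q}.$$

Thus reading the gradients of 99% of the data in each transition still gives a jump that does not grow with $d$.

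## 4. Conclusion

Friction lets SGHMC use gradient noise as thermal noise. We have shown that this advantage cannot be combined with the unconditional validity of an MH correction, and we have found the optimal compromise on nearly Gaussian targets. This gives a precise justification for the decision of Chen et al. to omit the correction.

The results have three limits. They do not cover transitions that assemble exact full-data gradients, as ordinary HMC does. They do not price the subsampled energy estimates used in approximate acceptance tests. Finally, our matching samplers are analyzed only on nearly Gaussian targets. Whether about $\sqrt d$ passes suffice for all well-conditioned targets remains open.

# Supplementary Material

## A. Background on Adaptive Gaussian Measurements

We use a change-of-measure argument of the kind standard in adaptive sensing (Arias-Castro et al., 2013).

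Let $w$ be a sequence of independent standard Gaussians. At step $j$, a procedure chooses $a_j\in\ell^2$ and $b_j\in\mathbb R$, using an independent seed and its earlier observations. It observes $Y_j=\langle a_j,w\rangle$ under $P$, and $Y_j=\langle a_j,w\rangle+b_j$ under $P'$. Both are laws of the *transcript*, which consists of the seed and the observations. With $\inf\emptyset=\infty$, define
$$\rho=\inf\{|h|:\ \langle a_j,h\rangle=b_j\text{ for all }j\}.$$
The vector $h$ may depend on the entire transcript.

**Lemma A.1.** *For a procedure with a bounded number of steps and any $r>0$,*
$$\mathrm{KL}(P\|P')\le\tfrac12\mathbb E_P\rho^2,\qquad \|P-P'\|_{\rm TV}\le P(\rho>r)+r/2.$$

*Proof.* Write $a_j=\sum_{l<j}c_la_l+a_j^\perp$, with $a_j^\perp$ orthogonal to the earlier vectors. Put $\beta_j=b_j-\sum_{l<j}c_lb_l$.

Given the past, the unmeasured component of $w$ is standard Gaussian. Hence $Y_j$ is conditionally Gaussian with variance $|a_j^\perp|^2$ under both laws, and its two conditional means differ by $\beta_j$. The constraints defining $\rho$ are equivalent to $\langle a_j^\perp,h\rangle=\beta_j$. Therefore
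$$\rho^2=\sum_j\beta_j^2/|a_j^\perp|^2,$$
with $0/0=0$. The chain rule gives the first bound.

For the second, stop just before this sum first exceeds $r^2$. This is possible because its $j$th term is known before $Y_j$ is observed. By Pinsker's inequality, the stopped laws are within $r/2$. Transcripts with $\rho\le r$ are unchanged by stopping. Thus $P(E)\le P(\rho>r)+P'(E)+r/2$ for every event $E$. ∎

## B. Exact Samplers with Mismatched Oracles

We show that exactness persists when energies and gradients come from different potentials. The staircase below is an elementary case of the phenomenon in Alberti (1991).

A sampler may react discontinuously to its answers, so we first perturb the potential at random. Let $(q_l)$ be dense in the unit ball of $\mathbb R^d$, and set
$$Z(\theta)=\sum_{l\ge1}2^{-l}\big(u_l\cos(q_l\cdot\theta)+u_l'\sin(q_l\cdot\theta)\big),\tag{1}$$
with independent standard Gaussian coefficients. The function $Z$ and all its derivatives are bounded by $\sum_l2^{-l}(|u_l|+|u_l'|)$. This sum is almost surely finite, and it is below any given $\eta>0$ with positive probability.

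For every $n$, the values and first partial derivatives of $Z$ at finitely many distinct points are linearly independent functionals of the coefficients with $l>n$. Indeed, a linear relation would give
$$\sum_j(c_j+\mathrm i\,c_j'\cdot q)e^{\mathrm iq\cdot z_j}=0$$
on a dense subset of the unit ball. This exponential polynomial would then vanish identically, so all its coefficients would be zero.

The next lemma allows a warm-up, which may be empty.

**Lemma B.1.** *Fix $U_0\in\mathcal U$ and put $U=U_0+Z$. Suppose a warm-up on $U$ selects an $\varepsilon$-exact sampler. Let $g$ be a smooth function with bounded derivatives of positive order, determined by the warm-up transcript and vanishing at the warm-up points.*

*Start the sampler from $\pi_{U+g}$. Answer its energy queries using $U+g$ and its gradient queries using $U$. For almost every $Z$ and warm-up outcome,*
$$\Pr(\text{it halts and }\theta'\in A)\le\pi_{U+g}(A)+\varepsilon\quad\text{for all Borel }A.$$
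*In particular, an exact $(k,N)$-sampler run in this way preserves $\pi_{U+g}$.*

*Proof.* Condition on the warm-up transcript, which fixes $g$ and the sampler. The coefficients of $Z$ are now Gaussian subject to finitely many linear equations. The mean and variance of $Z(\theta)$ are bounded in $\theta$.

Fix $A$ and an integer $K$, and stop without output any run that would exceed $K$ queries. For the mismatched run, define the integrable random variables
$$\alpha=\int e^{-(U+g)(\theta)}\Pr(\theta'\in A\mid\theta,Z)\,d\theta,\qquad\beta=\int(\mathbf 1_A+\varepsilon)\,e^{-(U+g)}\,d\theta.$$
It suffices to show $\alpha\le\beta$ almost surely. We can then let $K\to\infty$, let $A$ range over a countable generating algebra, and apply the monotone class theorem.

Let $\mathbb E_n$ denote expectation given the coefficients with $l\le n$. By martingale convergence, it suffices to show $\mathbb E_n\alpha\le\mathbb E_n\beta$ for each $n$.

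**The staircase.** Choose a smooth $s_m:\mathbb R\to\mathbb R$ such that $s_m(x)-x$ has period $1/m$ and is bounded by $1/m$, and such that $s_m'=0$ outside a fraction $1/m$ of each period. For an independent $\upsilon$ uniform on $[0,1]$, put $S_m(\theta)_i=s_m(\theta_i+\upsilon)-\upsilon$.

Let $\chi_m:\mathbb R^d\to[0,1]$ be smooth, equal to 0 near the warm-up points and equal to 1 outside their $1/m$-neighborhoods. Set $g_m=\chi_m\cdot(g\circ S_m)$. Then $U+g_m\in\mathcal U$, and:

1. $\sup|g_m-g|\le\delta_m$ for deterministic numbers $\delta_m\to0$.
2. Both $g_m-g$ and $\nabla g_m$ vanish at the warm-up points.
3. For each fixed $z$, $\Pr_\upsilon(\nabla g_m(z)\ne0)\to0$.

Define $\alpha_m$ like $\alpha$, with $U+g_m$ in the weight and in both oracles. Applying $\varepsilon$-exactness to $U+g_m$ gives $\alpha_m\le e^{\delta_m}\beta$.

**Comparing the runs.** Fix $\theta$, and precede each run by an extra energy query at $\theta$. Apply Lemma A.1 to the remaining Gaussian randomness in $Z$. Put $\upsilon$, the gradient noise and the sampler's randomness in the seed. Let $P$ describe the mismatched run, and let $P_m$ describe the run on $U+g_m$. The offsets $b_j$ are $(g_m-g)(z)$ at energy queries and the components of $\nabla g_m(z)$ at gradient queries.

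Under $P$, the finitely many query points do not depend on $\upsilon$ or $m$. By properties 1 and 3, the offsets tend to zero in probability. They agree at repeated queries, and they vanish at the warm-up points by property 2.

By linear independence, some change of the coefficients with $l>n$ produces these offsets and preserves the warm-up answers. Its norm is at most the largest offset times a finite factor that depends only on $n$ and the points queried. Hence $\rho\to0$ in $P$-probability, and $\|P-P_m\|_{\rm TV}\to0$.

The quantity $F=\exp(-\text{first answer})\,\mathbf 1\{\theta'\in A\}$ is a fixed nonnegative function of the transcript. Therefore $\mathbb E_PF\le\liminf_m\mathbb E_{P_m}F$. Integrating over $\theta$ and using Fatou's lemma,
$$\mathbb E_n\alpha\le\liminf_m\mathbb E_n\alpha_m\le\mathbb E_n\beta.$$

For the last statement, a probability measure dominated by $\pi_{U+g}$ equals it. ∎

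## C. Proof of Theorem 3.1

We prove a more general inequality, which also gives Theorem 3.4.

Let $\Phi:\mathbb R^d\to\mathbb R^D$ be smooth, with bounded derivatives of positive order and $\limsup_{|\theta|\to\infty}|\Phi(\theta)|/|\theta|<1$. For a fixed realization of (1), put
$$U_w(\theta)=\tfrac12|\theta|^2+Z(\theta)-w\cdot\Phi(\theta).$$
Draw $(w,\theta)$ from the density proportional to
$$\exp\big(-\tfrac12|w|^2-U_w(\theta)\big).\tag{2}$$
This is a planted distribution in the sense of Achlioptas and Coja-Oghlan (2008). It satisfies $\theta\mid w\sim\pi_{U_w}$ and $w\mid\theta\sim\mathcal N(\Phi(\theta),I)$, and $\theta$ has Gaussian tails.

Let $\mathrm D\Phi$ denote the Jacobian. Choose a symmetric matrix $\Lambda$ with
$$\Lambda\succeq I+N\,\mathrm D\Phi(z)V^{-1}\mathrm D\Phi(z)^{\mathsf T}\quad\text{for all }z,$$
and put $\Psi=\Lambda^{-1/2}\Phi$.

Run the warm-up on $U_w$. Let $Q$ project onto the orthogonal complement of all vectors $\Psi(z)$ and $\partial_i\Psi(z)$ at warm-up points. Without a warm-up, $Q=I$. The functions $g_l=(Q\Psi)_l$, for $l\le D$, vanish at the warm-up points.

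Now run the sampler from $\theta$. Let $P$ be the law of the whole transcript, including $\theta$ and the warm-up but not $w$. Let $P_{l,t}$ be its law when $tg_l$ is added to the sampler's energy answers and nothing else changes.

**Lemma C.1.** *Suppose the run makes at most $k$ energy queries and $N$ gradient queries. It need not be exact. There are $J_l\ge0$ with $\sum_lJ_l\le k$ such that $\mathrm{KL}(P\|P_{l,t})\le t^2J_l/2$ for all real $t$.*

*Proof.* Apply Lemma A.1 with $\theta$ in the seed and with the Gaussian vector $(w-\Phi(\theta),\xi_1,\dots,\xi_N)$.

Let $\Pi$ project onto the span of the vectors $Q\Psi(z)$ at the sampler's energy queries. Then $\operatorname{tr}\Pi\le k$ and $\Pi Q=\Pi$. Shift $w$ by
$$h=-t\Lambda^{-1/2}\Pi e_l.$$
This preserves the warm-up answers. It changes each queried energy by $t\,\Psi(z)\cdot\Pi e_l=tg_l(z)$, as required.

To preserve the answer to the gradient query at $z_j$, shift $\xi_j$ by $V^{-1/2}\mathrm D\Phi(z_j)^{\mathsf T}h$. The total squared shift is at most $h^{\mathsf T}\Lambda h=t^2\Pi_{ll}$. Take $J_l=\mathbb E_P\Pi_{ll}$. ∎

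**Proposition C.1.** *Suppose the selected sampler is always an exact $(k,N)$-sampler. For every $\eta>0$, there is a $Z$ with $|Z|,|\nabla Z|,\|\nabla^2Z\|\le\eta$ such that, under (2),*
$$\mathbb E\,|Q(\Psi(\theta')-\Psi(\theta))|^2\le4k.$$

*Proof.* By Fubini's theorem, we can choose such a $Z$ so that Lemma B.1 holds for almost every $w$ and warm-up outcome, for all $g=tg_l$ with $t\in\{1,\frac12,\frac13,\dots\}$. The rest is a Cramér–Rao argument along this sequence.

Fix $l$, write $g=g_l$, and let $\mathbb E_t$ denote expectation under $P_{l,t}$. Let $f$ clip to $[-R,R]$, and put
$$G=f(g(\theta'))-f(g(\theta)).$$
Exactness gives $\mathbb EG=0$.

Given $w$ and the warm-up, weighting by $e^{-tg(\theta)}$ turns the law of $\theta$ into a multiple of $\pi_{U_w+tg}$. Lemma B.1 therefore gives $\mathbb E_t[e^{-tg(\theta)}G]=0$.

The law of $g(\theta)$ does not depend on $t$ and has all exponential moments. Also, $P_{l,t}\to P$ in total variation by Lemma C.1. Hence
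$$\mathbb E_tG=\mathbb E_t[(1-e^{-tg(\theta)})G]=t\,\mathbb E[g(\theta)G]+o(t).$$
The Donsker–Varadhan inequality now yields
$$\tfrac12t^2J_l\ge\mathbb E[tG/2]-\log\mathbb E_te^{tG/2}=-\tfrac12t^2\,\mathbb E[g(\theta)G]-\tfrac18t^2\,\mathbb EG^2+o(t^2).$$

Divide by $t^2/2$, let $t\to0$, and then let $R\to\infty$. Put $\Delta_l=\mathbb E(g(\theta')-g(\theta))^2$. Since $g(\theta')$ and $g(\theta)$ have the same law, $\mathbb E[g(\theta)G]\to-\Delta_l/2$. We obtain
$$J_l\ge\Delta_l/2-\Delta_l/4=\Delta_l/4.$$
Summing over $l$ proves the claim. ∎

For Theorem 3.1, choose $\tau\in(0,1)$ with $4/\tau^2\le4+\eta$. Take $\Phi(\theta)=\tau\theta$, $\Lambda=I+N\tau^2V^{-1}$ and $Q=I$. Every $U_w$ lies in $\mathcal G_\eta$, and
$$\tau^2\Lambda^{-1}\succeq\tau^2V(V+NI)^{-1}.$$
By Proposition C.1, the claimed bound holds on average over $w$, and hence for some $w$. ∎

## D. Proof of Theorem 3.3

### D.1 Lower Bound

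Let $\delta>0$ be a small absolute constant, and put $\tau=\delta^2$. Use (2) with $\Phi(\theta)=\tau\theta$ and no warm-up. Choose $Z$ so that it and its first two derivatives are bounded by $\min(\eta,\delta)$. By Fubini's theorem, we may also require Lemma B.1 to hold for almost every $w$ and every $g=2\theta_i$.

The density of $w$ is within a factor $e^{2\delta}$ of that of $\mathcal N(0,(1-\tau^2)^{-1}I)$. Thus $\mu=\tau w$ satisfies $\Pr(|\mu_i|>\delta)=O(\delta^2)$ for each $i$.

Stop the sampler without output if it would exceed $k/\delta$ energy queries or $N/\delta$ gradient queries. By Markov's inequality, this happens with probability at most $2\delta$ under $P$. Let $E_i$ be the event that there is an output, $\theta_i\le-1$ and $\theta_i'\ge0$. For a standard Gaussian $\xi$, refreshing gives
$$P(E_i)\ge\tfrac12\Pr(\xi\le-1)-\tfrac1{50}-O(\delta)\ge0.059-O(\delta).$$

Let $P_i'$ be the transcript law when $2z_i$ is added to the answer to each energy query at $z$. If $|\mu_i|\le\delta$, then
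$$\frac{\pi_{U_w}(\theta)}{\pi_{U_w+2\theta_i}(\theta)}=e^{2\theta_i+2+O(\delta)}.$$
This ratio is at most $1+O(\delta)$ on $\{\theta_i\le-1\}$. Lemma B.1 gives
$$P_i'(E_i)\le\Pr(\xi\ge2)+\tfrac1{50}+O(\delta)\le0.043+O(\delta).$$

Fix $\delta$ small enough that the two probabilities differ by at least $0.01$. By Pinsker's inequality, $\mathrm{KL}(P\|P_i')\ge2\cdot10^{-4}$.

Apply Lemma C.1 to the stopped run, with $\Lambda=I+(N/\delta)\tau^2V^{-1}$. Then $\Psi_i=\theta_i/\sqrt{\lambda_i}$, where
$$\lambda_i=\tau^{-2}+\frac{N}{\delta v_i}\le\delta^{-4}(1+N/v_i).$$
Taking $t=2\sqrt{\lambda_i}$ gives $2\lambda_iJ_i\ge2\cdot10^{-4}$. Therefore
$$k/\delta\ge\sum_iJ_i\ge10^{-4}\delta^4\,d_V(N).\qquad∎$$

### D.2 Upper Bound

Write $\eta=\eta_0$. Call coordinate $i$ *heavy* if $v_i>\eta N$, and *light* otherwise.

For a heavy coordinate, set $\hat\mu_i=U(0)-U(e_i)+\frac12$, which is within $2\eta$ of $\mu_i$. Put this coordinate in its own block. There are at most $(1+\eta)d_V(N)/\eta$ such blocks.

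For light coordinates, let $\hat\mu_i$ be minus the $i$th component of the average of $N$ gradient queries at the origin. Pack these coordinates greedily into blocks $B$ with $\sum_{i\in B}v_i/N\le2\eta$, where every sum but the last is at least $\eta$. There are at most $1+(1+\eta)d_V(N)/\eta$ such blocks.

The error $y=\mu-\hat\mu$ is independent of $\theta$, and $\mathbb E|y_B|^2=O(\eta)$ for every block. Update each block once by an independence MH step with proposal $\theta_B^*\sim\mathcal N(\hat\mu_B,I)$. This sampler is exact, and it uses $O(1+d_V(N)/\eta)$ energies.

On $\mathcal G_\eta$, the log acceptance ratio is $y_B\cdot(\theta_B^*-\theta_B)+O(\eta)$. The law of $\theta$ is within $O(\eta)$ of $\mathcal N(\mu,I)$ in total variation. Each block is therefore rejected with probability $O(\sqrt\eta)$.

Each proposed coordinate is independent of $\theta$, and its law is within $O(\sqrt\eta)$ of the corresponding marginal of $\pi_U$. For a small absolute $\eta$, the total error is below $1/50$. ∎

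## E. Proof of Theorem 3.4

We use a random tensor potential with too many coefficients for the warm-up to learn. Zhou and Suzuki (2026) use potentials of this kind for a different lower bound, with exact gradients.

Let $p=\lceil C_0L\rceil$ for a large absolute constant $C_0$. If $p>d$, the standard Gaussian target proves the theorem, since its mean squared jump is at most $4d$. So assume $p\le d$. For a small absolute $c_0$, set
$$\iota(\theta)=\frac{(\theta,\sqrt d)}{\sqrt{|\theta|^2+d}},\qquad\tau=c_0p^{-5/2},\qquad\Phi(\theta)=\tau\sqrt{d/p}\;\iota(\theta)^{\otimes p}.$$

Along any unit direction, the first two derivatives of $\iota$ have norms at most $d^{-1/2}$ and $2/d$. The first derivative is orthogonal to $\iota$, so $\|\mathrm D\Phi\|\le\tau$. Apply Proposition C.1 with $\eta=1/4$ and $\Lambda=(1+N\tau^2/\sigma^2)I$ to get
$$\mathbb E|Q(\Phi(\theta')-\Phi(\theta))|^2\le4k(1+N\tau^2/\sigma^2).\tag{3}$$

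**The target is well conditioned.** Let $\|w\|_*$ be the supremum of $\langle w,u_1\otimes\dots\otimes u_p\rangle$ over unit vectors. It is at most twice the maximum over a product of $1/(2p)$-nets, which has at most $(6p)^{p(d+1)}$ elements.

Since $w-\Phi(\theta)$ is standard Gaussian and $|\Phi|\le\sqrt d$, a union bound gives $\|w\|_*\le Cp\sqrt d$ with probability at least $1-e^{-d}$. Call such $w$ *good*. For good $w$ and small $c_0$,
$$\|\nabla^2(w\cdot\Phi)\|\le\frac{2\tau p^{3/2}\|w\|_*}{\sqrt d}\le\frac14,\qquad|\nabla(w\cdot\Phi)|\le\tau\sqrt p\,\|w\|_*\le\frac{\sqrt d}4.$$
Thus $\frac12I\preceq\nabla^2U_w\preceq\frac32I$, and the mode lies within $\sqrt d$ of the origin.

By strong log-concavity, the mean distance from the mode is at most $\sqrt{2d}$. The distance exceeds its mean by $r$ with probability at most $e^{-r^2/4}$. Hence the ball $B=\{|\theta|\le5\sqrt d\}$ has mass at least $1-e^{-d}$.

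The density is at most $(3/(4\pi))^{d/2}\le1$. Every ball of radius $\sqrt d/12$ therefore has mass at most $(2\pi e/144)^{d/2}\le e^{-d}$.

**The features measure distance.** On $B$, the last coordinate of $\iota$ is at least $1/\sqrt{26}$. For $x,y\in B$, inverting $\iota$ gives $|x-y|\le32\sqrt d\,|\iota(x)-\iota(y)|$. The bound on the last coordinate also gives $\iota(x)\cdot\iota(y)\ge-12/13$. With $c_1=1/2048$, these imply
$$|\iota(x)\cdot\iota(y)|\le1-c_1|x-y|^2/d.\tag{4}$$
Consequently,
$$|\Phi(x)-\Phi(y)|^2=\frac{2\tau^2d}p\big(1-(\iota(x)\cdot\iota(y))^p\big)\ge\frac{2c_1\tau^2}{p}|x-y|^2.\tag{5}$$

**The warm-up learns little.** Fix a good $w$, and let $\Sigma=\mathbb E_{\pi_{U_w}}[\Phi\Phi^{\mathsf T}]$. Two independent draws $x,y$ lie in $B$ and are at least $\sqrt d/12$ apart, except with probability $3e^{-d}$. By (4) and $p\le d$,
$$\|\Sigma\|_F^2=\mathbb E(\Phi(x)\cdot\Phi(y))^2\le4(\tau^2d/p)^2e^{-cp}.$$

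The projection $I-Q$ has rank at most $M(d+1)$. For large $C_0$, it follows that
$$\operatorname{tr}((I-Q)\Sigma)\le\sqrt{M(d+1)}\,\|\Sigma\|_F\le\tau^2/p.$$

Given $w$ and the warm-up, both $\theta$ and $\theta'$ have law $\pi_{U_w}$. For $w$ that is not good, use $|\Phi|^2=\tau^2d/p$ and $de^{-d}\le1$. Together these give
$$\mathbb E|(I-Q)(\Phi(\theta')-\Phi(\theta))|^2\le8\tau^2/p.\tag{6}$$

**Conclusion.** Combining (3), (5) and (6),
$$\mathbb E\big[|\theta'-\theta|^2\,\mathbf 1\{\theta,\theta'\in B\}\big]\le Ck(p^6+pN/\sigma^2).$$
For good $w$, the complementary event contributes at most $Cde^{-d/2}\le C$, by the Cauchy–Schwarz inequality. Since $w$ is good with probability at least $1/2$, some good $w$ satisfies the stated bound. ∎

## F. Proof of Proposition 3.1

Choose $\tau\in(0,1)$ with $4/\tau^2\le4+\eta$. Take $U_0=|\theta|^2/2+Z$ and $x_j=\tau\sqrt n\,w_j$. This is the family (2) with $\Phi(\theta)=\tau n^{-1/2}(\theta,\dots,\theta)$.

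The proof of Lemma B.1 applies to this oracle. It holds the data fixed, and adding $g_m$ to $U_0$ still changes each gradient answer by $\nabla g_m$.

To replace Lemma C.1, consider adding $tz_i$ to each energy answer at $z$. Let $\Pi$ project onto the span of the energy query points. Let $n'\ge(1-q)n$ be the number of indices never named, and shift each of those $w_j$ by
$$-\frac{t\sqrt n}{\tau n'}\,\Pi e_i.$$
This preserves all gradient answers and changes each queried energy by $tz_i$. Its squared norm is at most $t^2\Pi_{ii}/(\tau^2(1-q))$.

By Lemma A.1, the divergence between the two transcript laws is at most $t^2J_i/2$, where $\sum_iJ_i\le k/(\tau^2(1-q))$. The proof of Proposition C.1, with $g=\theta_i$, gives $\mathbb E(\theta_i'-\theta_i)^2\le4J_i$. Summing over $i$ gives the bound on average over the data, and hence for some dataset. ∎
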